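# Provably near-optimal agnostic active learning with abstention without computing the version space

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce `PEAL` (*Pessimistic Ensemble based Active Learning*), an agnostic active learner that may abstain at price $1/2-p$ and accesses its hypothesis class only through an ordinary empirical risk minimization (ERM) oracle. `PEAL` fits an ensemble to random splits of the unlabeled data, requests labels where the members are not unanimous, and subsamples the remaining points. For a class with star number $\mathfrak s$ and any data distribution, it reaches excess risk $\varepsilon$ with $\mathfrak s\,p^{-2}\log(1/\varepsilon)$ labels, up to factors polylogarithmic in $\mathfrak s$, $1/p$, $1/\delta$ and $\log(1/\varepsilon)$. For small $p$ and $\varepsilon$, every class requires $\Omega(\mathfrak s/p^2)$ labels. The best previous guarantee was larger by a factor of the VC dimension in the worst case and relied on explicit version spaces.

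## 1 Introduction

Active learning aims to reach excess risk $\varepsilon$ with a number of labels logarithmic in $1/\varepsilon$. Under arbitrary noise this is impossible (Kääriäinen, 2006). Puchkin and Zhivotovskiy (2021) showed that it becomes possible if the classifier may abstain at price $1/2-p$, slightly below the cost of a coin flip. Their learner uses $\widetilde O(d\theta/p^2)$ labels, where $d$ is the VC dimension and $\theta$ is the disagreement coefficient. In the worst case over distributions, this is $\widetilde O(d\mathfrak s/p^2)$.

Two issues remain. First, the natural lower bound is only $\mathfrak s/p^2$, and $d$ can be as large as $\mathfrak s$. Second, their learner maintains a version space and needs its diameter and its disagreement region. Shekhar et al. (2019) had already asked for computationally feasible active learning with abstention in the agnostic case. The oracle-efficient method of Zhu and Nowak (2022) assumes that the regression function belongs to a known class, so it is not agnostic.

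> **Open Question:** How many labels does agnostic active learning with abstention require, and can this number be attained with an ERM oracle alone?

We answer both parts, up to logarithmic factors. The starting point is *pessimism via ensembles*, which Barla et al. (2026) use against over-optimization in preference learning. They replace explicit confidence sets by the pointwise minimum of independently trained models. Each model errs on the safe side with constant probability, so logarithmically many suffice, and the resulting pessimistic estimate needs to be accurate for only one comparator. We use this mechanism to decide which labels to request.

**Theoretical contribution.** For every class with finite star number, $p\le1/8$ and $\varepsilon<p/\mathfrak s$, the minimax label complexity is $\mathfrak s/p^2$ up to logarithmic factors (Theorems 3.1 and 4.1). The same algorithm retains the distribution-dependent bound $\widetilde O(d\theta/p^2)$. The main new step is a group testing argument that bounds the region where the ensemble disagrees.

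**Computational contribution.** `PEAL` makes polylogarithmically many unconstrained ERM calls per requested label. It needs to know neither $\mathfrak s$ nor $\theta$.

**Paper Organization.** Section 2 fixes the setting. Section 3 presents the algorithm and its guarantee, and Section 4 gives the lower bound. The remaining proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$, and let $(X,Y)$ follow an arbitrary unknown distribution $\mathbb P$. The learner draws i.i.d. pairs, sees their first coordinates, and pays for each label it reveals. We make the usual measurability assumptions and write
$$R(f)=\mathbb P(f(X)\ne Y),\qquad R^\star=\inf_{f\in\mathcal F}R(f),\qquad \mathcal E(f)=R(f)-R^\star,\qquad \rho(f,f')=\mathbb P(f(X)\ne f'(X)).$$
For a vector $v$ and an index set $A$, let $v(A)=\sum_{i\in A}v_i$. The letter $C$ denotes absolute constants.

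**Definition 2.1 (Chow's risk; Chow, 1970).** For $p\in(0,1/2]$ and $h:\mathcal X\to\{0,1,*\}$,
$$R^p(h)=\mathbb P\big(h(X)\notin\{Y,*\}\big)+(1/2-p)\,\mathbb P(h(X)=*).$$

The goal is to find $h$ with $R^p(h)\le R^\star+\varepsilon$. Let $[f,f']$ predict the common value of $f$ and $f'$ where they agree and abstain elsewhere. Exactly one of them errs where they disagree, so
$$R^p([f,f'])-R^\star=\tfrac12\mathcal E(f)+\tfrac12\mathcal E(f')-p\,\rho(f,f').\tag{1}$$

**Definition 2.2 (Star number; Hanneke and Yang, 2015).** The star number $\mathfrak s\le\infty$ is the supremum of all $k$ for which there are $x_1,\dots,x_k$ and $f_0,\dots,f_k\in\mathcal F$ such that, for $a,b\in[k]$, $f_a(x_b)\ne f_0(x_b)$ if and only if $a=b$.

A shattered set has this property, so $d\le\mathfrak s$.

**The ERM oracle.** Given finitely many labeled points with nonnegative weights, the oracle returns a member of $\mathcal F$ with least weighted error. One call therefore maximizes $\sum_i c_if(x_i)$ over $f\in\mathcal F$, for any real coefficients $c_i$. Every maximization below has this form, up to an additive constant.

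**Disagreement-based active learning.** Let $\mathrm{DIS}(g,r)$ be the set of points where some $f\in\mathcal F$ with $\rho(f,g)\le r$ differs from $g$. Define
$$\theta=1\vee\sup_{g\in\mathcal F}\ \sup_{r\ge\varepsilon/p}\frac{\mathbb P(X\in\mathrm{DIS}(g,r))}{r}.$$
Its largest value over distributions is of order $\min\{\mathfrak s,p/\varepsilon\}$ (Hanneke and Yang, 2015). The standard approach samples uniformly from such a region until all surviving hypotheses can be compared.

**Limitations of uniform sampling.** The most complex part of the region sets the sampling rate, which costs a factor $d$. This rate is then applied to the whole region, which costs a factor $\theta$. To avoid the product, one has to locate the points on which ERM can overfit.

## 3 The algorithm

`PEAL` proceeds in rounds, each with a fresh unlabeled pool $X_1,\dots,X_n$ and an *anchor* $g\in\mathcal F$. It has three components:

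- An ensemble finds the points that are unsafe to subsample.
- Repeated subsampling of the other points gives a pessimistic estimate of $R(g)-R(f)$.
- Two more ERM calls give either a closer anchor or a final abstaining classifier.

Let $A_f=\{i\in[n]:f(X_i)\ne g(X_i)\}$. Set $\sigma_i=+1$ if $g(X_i)\ne Y_i$ and $\sigma_i=-1$ otherwise. Hats denote averages over the pool, so $\widehat R(g)-\widehat R(f)=\sigma(A_f)/n$.

Fix $0<\varepsilon\le p\le1/2$ and $\delta\in(0,1/2)$. With $C_0$ a large enough absolute constant, the parameters are
$$K=1+\Big\lceil\log_2\frac p\varepsilon\Big\rceil,\qquad \gamma=\frac p{256},\qquad \delta_0=\frac{\delta}{11K},\qquad m=\Big\lceil \frac{C_0}{\gamma^2}\Big(d\log\frac2\varepsilon+\log\frac1{\delta_0}\Big)\Big\rceil,$$
$$J=\Big\lceil\log_2\frac{2m}{\delta_0}\Big\rceil,\quad \delta_1=\frac{\delta_0}J,\quad \tau=1+8\sqrt{\log\frac2{\delta_1}},\quad \eta=\frac{\gamma}{3\tau J},\quad L=\Big\lceil16\log\frac{n+1}{\delta_1}\Big\rceil.$$

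> **Algorithm 1: `PEAL`**
>
> Start from any $g\in\mathcal F$. For $k=0,\dots,K-1$:
>
> 1. Set $\Delta=2^{-k}$ and draw $n=m/\Delta$ fresh unlabeled points. Let $S_0=[n]$.
> 2. For $j=0,\dots,J-1$, obtain $I_j\subseteq S_j$ from Algorithm 2. Then draw uniform signs $\zeta_j\in\{\pm1\}^n$ and set $S_{j+1}=\{i\in S_j\setminus I_j:\zeta_{j,i}=1\}$.
> 3. Request the labels of $I_0\cup\dots\cup I_{J-1}$ and form $\underline G$ as in (2).
> 4. Compute $f_1\in\arg\max_f\underline G(f)$ and $f_2\in\arg\max_f\{\underline G(f)+p\,\widehat\rho(f,f_1)\}$.
> 5. If $\widehat\rho(f_1,f_2)\ge\Delta/4$, return $[f_1,f_2]$. Otherwise set $g\leftarrow f_1$.
>
> If no round returns, output $g$.

### 3.1 Building the ensemble

Each member splits the live points $S_j$ into two disjoint halves. It is rewarded for contradicting the anchor on one half and for following it on the other. No true label is involved, so any advantage it finds is due to overfitting. It also pays the penalty
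$$\mathrm{pen}_j(f)=\eta\big(|A_f\cap S_j|+2^{-j}|A_f|\big).$$

> **Algorithm 2: The ensemble at level $j$**
>
> Set $I=\emptyset$. For $t=1,2,\dots$:
>
> 1. Draw uniform signs $\xi_t\in\{\pm1\}^n$.
> 2. Let $g_t$ maximize $\xi_t\big(A_f\cap(S_j\setminus I)\big)-\mathrm{pen}_j(f)$ over $f\in\mathcal F$.
> 3. If the maximum is positive, member $t$ *dissents*, and we set $I\leftarrow I\cup(A_{g_t}\cap S_j)$. Otherwise take $g_t=g$, which is also a maximizer.
> 4. As soon as $L$ consecutive members have not dissented, return $I_j=I$.

Every dissent adds a new point to $I$, so there are at most $L(|I_j|+1)$ members. A live point is exposed to subsampling exactly when
$$\min_t\mathbf 1\{g_t(X_i)=g(X_i)\}=1.$$
This is the minimum rule of Barla et al. (2026), applied to deterministic predictors.

### 3.2 The pessimistic estimate

We estimate the gain $R(g)-R(f)$ by
$$\underline G(f)=\frac1n\Big(\sum_{j<J}2^j\sigma(A_f\cap I_j)-2^J|A_f\cap S_J|-3\gamma|A_f|\Big)-2\gamma\Delta.\tag{2}$$
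The points of $S_J$ are never labeled, and we count every departure from the anchor on them as a mistake. This may badly underestimate distant hypotheses, but it does not affect a fixed comparator near $g$. As a result, the number of levels $J$ grows only like $\log\log(1/\varepsilon)$.

### 3.3 Theoretical Guarantees

Write $\Lambda_u=\log\big(u\log(2/\varepsilon)/(p\delta)\big)$.

**Theorem 3.1.** *For every distribution $\mathbb P$, with probability at least $1-\delta$, `PEAL` returns $h$ with $R^p(h)\le R^\star+\varepsilon$ after requesting*
$$N\le \frac{C}{p^2}\min\Big\{\mathfrak s\,\Lambda_{\mathfrak s}^7\log\frac{2p}\varepsilon,\ \ d\,\theta\,\Lambda_d^5\log^2\frac2\varepsilon\Big\}$$
*labels. It always uses at most $C\big(d\log(2/\varepsilon)+\log(1/\delta)\big)/(p\varepsilon)$ unlabeled points and at most $C(N+KJ)\big(\log(2/\varepsilon)+\Lambda_d\big)$ oracle calls.*

The analysis has three steps. Fix $f^\star\in\mathcal F$ with $\mathcal E(f^\star)\le\gamma2^{-K}$. Each lemma concerns one round, conditionally on the earlier rounds.

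**Step 1: Unanimity implies pessimism.** After multiplication by the unknown signs $\sigma$, the split $\zeta_j$ has the same law as the split of one more ensemble member. The ensemble therefore tests the subsampling step without seeing a label.

**Lemma 3.2.** *Suppose $\rho(g,f^\star)\le\Delta$. With probability at least $1-6\delta_0$, all $f,f'\in\mathcal F$ satisfy*
$$\max\Big\{|\widehat\rho(f,f')-\rho(f,f')|,\ |\widehat R(f)-\widehat R(f')-R(f)+R(f')|\Big\}\le\gamma\big(\rho(f,f')+\Delta\big),\tag{3}$$
*and moreover*
$$\underline G(f)\le R(g)-R(f)\quad\forall f\in\mathcal F,\qquad\qquad \underline G(f^\star)\ge R(g)-R^\star-13\gamma\Delta.\tag{4}$$

**Step 2: From pessimism to progress.** If $f_1$ and $f_2$ are far apart, abstention pays for their estimation error. If they are close, then $f^\star$ is close to them as well.

**Lemma 3.3.** *Under (3) and (4), $\mathcal E(f_1)\le13\gamma\Delta$. If $\widehat\rho(f_1,f_2)\ge\Delta/4$, then $R^p([f_1,f_2])\le R^\star$. Otherwise $\rho(f_1,f^\star)\le\Delta/2$.*

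**Step 3: Bounding the disagreement of the ensemble.** Counting the members one at a time would bring back the factor $d$. We instead describe the whole ensemble through the disagreement regions of a few random sub-ensembles. Each such region belongs to a family of VC dimension at most $\mathfrak s$, however many members it involves.

**Lemma 3.4.** *Let $Q=4\mathfrak sL/(\eta\delta_1)$ and $\beta=\log\big((n+1)^{d+1}L/\delta_1\big)$. With probability at least $1-5\delta_0$, for every $j<J$:*

*(a) if $\mathfrak s<\infty$, then $|I_j|\le C\mathfrak s\,\eta^{-2}\log^3Q$;*

*(b) if (3) holds, then $|I_j|\le C\theta(\beta\eta^{-2}+m)$.*

*Proof of Theorem 3.1.* The condition $\rho(g,f^\star)\le\Delta$ is trivial in the first round, and Lemma 3.3 passes it to the next round. Hence all three lemmas apply in every executed round with probability at least $1-11K\delta_0=1-\delta$. An output returned in line 5 has Chow's risk at most $R^\star$. Otherwise the last round has $\Delta\le\varepsilon/p$, and the output satisfies $\mathcal E(g)\le13\gamma\Delta\le\varepsilon$.

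The parameters satisfy
$$J,\ \tau^2=O(\Lambda_d),\qquad L=O\big(\log(2/\varepsilon)+\Lambda_d\big),\qquad \log Q=O(\Lambda_{\mathfrak s}),\qquad \beta=O\big(d\Lambda_d\log(2/\varepsilon)\big).$$
In particular $J\eta^{-2}=O(\Lambda_d^4/p^2)$. Summing Lemma 3.4 over $J$ levels and $K$ rounds bounds $N$. The pools contain at most $m2^K\le4mp/\varepsilon$ points. Each level uses at most $L(|I_j|+1)$ oracle calls, and each round uses two more. ∎

**On the ensemble size.** The length $L$ of the unanimous run needs only to rule out a constant probability of dissent, and a logarithmic value achieves this. A larger $L$ costs oracle calls but enters the label bound only through $\log L$, because members are trained without labels.

### 3.4 Detailed comparison with earlier guarantees

Logarithmic factors are omitted in the table.

| Method | Assumption on $\mathbb P$ | Access to the class | Labels |
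|---|---|---|---|
| Puchkin and Zhivotovskiy (2021) | none | version spaces | $d\theta/p^2$, up to $d\mathfrak s/p^2$ |
| Zhu and Nowak (2022) | regression function in a known class | regression oracle | set by the regression class |
| `PEAL` | none | ERM oracle | $\min\{\mathfrak s,d\theta\}/p^2$ |

The improvement can be quadratic. For all classifiers on $k$ equally likely points and $\varepsilon<p/k$, we have $d=\theta=\mathfrak s=k$.

There is also a consequence for learners that never abstain.

**Corollary 3.5.** *Suppose a risk minimizer $f^\star\in\mathcal F$ satisfies the Bernstein condition $\rho(f,f^\star)\le a\,\mathcal E(f)^\alpha$ for all $f\in\mathcal F$, where $a\ge1$ and $\alpha\in(0,1]$. If $4a\varepsilon^\alpha\le1$, then $\widetilde O(a^2\mathfrak s\,\varepsilon^{2\alpha-2})$ labels and ERM calls suffice to find $f\in\mathcal F$ with $\mathcal E(f)\le4\varepsilon$, with probability at least $1-\delta$.*

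*Proof.* Run `PEAL` with $p=\varepsilon^{1-\alpha}/(4a)$. Write its output as $[f,f']$, possibly with $f=f'$, and let $u=(\mathcal E(f)+\mathcal E(f'))/2$. By (1), the triangle inequality and concavity,
$$u\le\varepsilon+2pa\,u^\alpha\le\varepsilon+\tfrac12\max\{\varepsilon,u\}.$$
Thus $u\le2\varepsilon$. ∎

For finite $\mathfrak s$ and small $\varepsilon$, this removes a factor $d$ from the upper bound of Hanneke and Yang (2015) for the Bernstein model.

## 4 The lower bound

The usual hard instance for bounded noise (Hanneke and Yang, 2015) remains hard when abstention is allowed.

**Theorem 4.1.** *Let $0<\varepsilon<p\le1/8$ and $k=\min\{\mathfrak s,\lceil p/\varepsilon\rceil-1\}$. Suppose that for every $\mathbb P$, with probability at least $3/4$, a learner requests at most $N$ labels and returns $h$ with $R^p(h)\le R^\star+\varepsilon$. Then $N\ge k/(128p^2)$.*

*Proof.* We may halt the learner before it makes request $N+1$. Take $x_1,\dots,x_k$ and $f_0,\dots,f_k$ as in Definition 2.2. Under $\mathbb P_a$, let $X$ be uniform on these points and let $Y=f_a(X)$ with conditional probability $1/2+2p$.

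At each point, abstaining costs $p$ more than following $f_a$, and contradicting $f_a$ costs $4p$ more. Since $p/k>\varepsilon$, a successful output equals $f_a$ on all $k$ points.

For some $a\in[k]$, the expected number of labels requested at $x_a$ under $\mathbb P_0$ is at most $N/k$. By the chain rule, the KL divergence between the transcripts under $\mathbb P_0$ and $\mathbb P_a$ is at most
$$\frac Nk\cdot4p\log\frac{1+4p}{1-4p}\le\frac{64p^2N}k.$$
Their total variation distance is at least $1/2$, so Pinsker's inequality gives $64p^2N/k\ge1/2$. ∎

## 5 Related Work

Bousquet and Zhivotovskiy (2021) obtained fast passive rates by abstaining where two classifiers disagree. Identity (1), and the rule of stopping when two good hypotheses are far apart, come from their work and from Puchkin and Zhivotovskiy (2021). Lines 4 and 5 of Algorithm 1 adapt these ideas to a one-sided estimate.

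Without abstention, oracle-based agnostic active learners include those of Dasgupta et al. (2007), Beygelzimer et al. (2010) and Huang et al. (2015). Importance weights and imputed labels are standard in this line of work. Katz-Samuels et al. (2021) choose nonuniform sampling designs through Gaussian widths. Hanneke (2025) removes the disagreement coefficient from the leading term of the standard agnostic bound. Querying where a committee disagrees goes back to Seung et al. (1992).

At a technical level, the closest work is Brakensiek and Guruswami (2025). They prove that a set system has a multiplicative sparsifier of size nearly linear in its *non-redundancy*, which for the sets $A_f$ is the star number centered at $g$. They too protect a small set of coordinates and subsample the rest, and the insight that this parameter controls sparsification is theirs. Their proof uses the entropy method and is existential. Our protected set is found by ERM calls, and we bound its size by a different argument, based on the elementary group testing decoder of Kautz and Singleton (1964).

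Fitting opposite labels on two halves of a sample is the maximum discrepancy method of Bartlett et al. (2002). Our penalized version is an offset Rademacher process in the sense of Liang et al. (2015). Finally, the anti-concentration view of ensembles in Barla et al. (2026) builds on Cassel et al. (2025). Their members use disjoint labeled subsets, whereas ours use independent splits with artificial labels.

## 6 Conclusions

In the regime $p\le1/8$ and $\varepsilon<p/\mathfrak s$, agnostic active learning with abstention requires $\mathfrak s/p^2$ labels up to logarithmic factors, and an ensemble of ERMs attains this number. We leave three directions open.

**Sharper logarithms.** We have not optimized the factor $\Lambda_{\mathfrak s}^7$, and Theorem 4.1 does not capture the factor $\log(2p/\varepsilon)$.

**Coarse accuracy.** When $\mathfrak s>p/\varepsilon$, our lower bound is of order $1/(p\varepsilon)$ and our upper bound is $\widetilde O(\min\{\mathfrak s/p^2,\ d/(p\varepsilon)\})$. We do not determine the answer for each class in this range.

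**Approximate oracles.** Our efficiency guarantee is relative to exact ERM, which is intractable for many classes. We have neither analyzed nor tested `PEAL` with approximate solvers.

## A Analysis of `PEAL`

Besides textbook inequalities, we use only the two results stated in Section A.4.

### A.1 Proof of Lemma 3.2: unanimity implies pessimism

**The pool.** The sets $D_{f,f'}=\{(x,y):f(x)\ne y,\ f'(x)=y\}$ form a class of VC dimension $O(d)$. Apply Lemma A.1 with $\alpha=\gamma/3$ and $\nu=\Delta/2\ge\varepsilon/2$. For $C_0$ large enough, with probability at least $1-\delta_0$, all these sets satisfy
$$|\widehat{\mathbb P}(D)-\mathbb P(D)|\le\frac{\alpha}{1-\alpha}\big(2\mathbb P(D)+\nu\big)\le\gamma\big(\mathbb P(D)+\Delta/2\big).$$
The sum of $\mathbb P(D_{f,f'})$ and $\mathbb P(D_{f',f})$ is $\rho(f,f')$, and their difference is $R(f)-R(f')$. This proves (3). From now on, condition on a pool, including its labels, that satisfies (3).

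**One level.** Fix $j$. Let $q(I)$ be the probability that a fresh member dissents when the current set is $I$. Algorithm 2 visits at most $n+1$ sets. When it reaches one with $q(I)>1/16$, it stops there with probability at most $(15/16)^L\le\delta_1/(n+1)$. Hence $q(I_j)\le1/16$ with probability at least $1-\delta_1$.

Condition on such an outcome and put $U=S_j\setminus I_j$. The closed convex set
$$\mathcal K=\{z\in\mathbb R^U:\ z(A_f\cap U)\le\mathrm{pen}_j(f)\ \text{ for all } f\in\mathcal F\}$$
contains a uniform sign vector with probability at least $15/16$.

A sum $Z$ of $u\ge1$ uniform signs has $\mathbb EZ^2=u$ and $\mathbb EZ^4\le3u^2$. The Paley–Zygmund inequality and symmetry give $\Pr(Z>\sqrt u/2)\ge3/32>1/16$. Since $q(I_j)\le1/16$, it follows that
$$\sqrt{|A_f\cap U|}\le2\,\mathrm{pen}_j(f)\qquad\forall f\in\mathcal F.\tag{5}$$

For each $v\in\{\sigma,-\sigma,\mathbf 1\}$, the vector $(\zeta_{j,i}v_i)_{i\in U}$ is uniform. By Lemma A.2, with probability at least $1-\delta_1$ it lies within Euclidean distance $4\sqrt{\log(2/\delta_1)}$ of $\mathcal K$. The Cauchy–Schwarz inequality and (5) then give
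$$\sum_{i\in A_f\cap U}\zeta_{j,i}v_i\le\tau\,\mathrm{pen}_j(f)\qquad\forall f\in\mathcal F.\tag{6}$$
Thus (6) holds at all levels and for all three vectors $v$ with probability at least $1-4\delta_0$.

**All levels.** Define
$$W_j^v(f)=\sum_{l<j}2^lv(A_f\cap I_l)+2^jv(A_f\cap S_j).$$
Then $W_0^v(f)=v(A_f)$, and $W_{j+1}^v(f)-W_j^v(f)$ is $2^j$ times the left side of (6). Since $2^j|A_f\cap S_j|\le W_j^{\mathbf 1}(f)$,
$$W_{j+1}^v(f)-W_j^v(f)\le\tau\eta\big(W_j^{\mathbf 1}(f)+|A_f|\big).$$
Take $v=\mathbf 1$ and recall that $3\tau\eta J=\gamma\le1$. Induction gives $W_j^{\mathbf 1}(f)\le(1+3\tau\eta j)|A_f|\le2|A_f|$. Taking $v=\pm\sigma$ and summing over $j$ now yields
$$|W_J^\sigma(f)-\sigma(A_f)|\le\gamma|A_f|\qquad\forall f\in\mathcal F.\tag{7}$$

**Pessimism.** Since $\sigma_i\ge-1$, equations (2) and (7) give
$$\underline G(f)\le\widehat R(g)-\widehat R(f)-2\gamma\widehat\rho(f,g)-2\gamma\Delta.$$
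By (3), $\widehat R(g)-\widehat R(f)\le R(g)-R(f)+\gamma(\rho(f,g)+\Delta)$ and $2\widehat\rho(f,g)\ge\rho(f,g)-\Delta$. This proves the first part of (4).

**The comparator.** By (3), $\widehat\rho(f^\star,g)\le2\Delta$, so $|A_{f^\star}|\le2m$. An index $i$ lies in $S_J$ only if $\zeta_{j,i}=1$ for every $j<J$. Hence $A_{f^\star}\cap S_J=\emptyset$ with probability at least $1-2m2^{-J}\ge1-\delta_0$. On this event, (7) and (3) give
$$\underline G(f^\star)\ge\widehat R(g)-\widehat R(f^\star)-4\gamma\widehat\rho(f^\star,g)-2\gamma\Delta\ge R(g)-R(f^\star)-12\gamma\Delta.$$
The second part of (4) follows from $\mathcal E(f^\star)\le\gamma\Delta$. The failure probabilities add up to $6\delta_0$. ∎

### A.2 Proof of Lemma 3.3: from pessimism to progress

Write $r=\widehat\rho(f_1,f_2)$. Comparing each maximizer with $f^\star$ and applying (4) gives
$$\mathcal E(f_1)\le13\gamma\Delta,\qquad \mathcal E(f_2)\le13\gamma\Delta+pr-p\,\widehat\rho(f_1,f^\star).\tag{8}$$

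Suppose $r\ge\Delta/4$. By (3), $\rho(f_1,f_2)\ge(r-\gamma\Delta)/(1+\gamma)\ge3r/4$. Then (1) and (8) imply
$$R^p([f_1,f_2])-R^\star\le13\gamma\Delta+\frac{pr}2-\frac{3pr}4\le\Big(\frac{13}{256}-\frac1{16}\Big)p\Delta\le0.$$

Suppose instead $r<\Delta/4$. Since $\mathcal E(f_2)\ge0$, (8) gives $\widehat\rho(f_1,f^\star)\le r+13\Delta/256\le5\Delta/16$. By (3),
$$\rho(f_1,f^\star)\le\frac{5/16+\gamma}{1-\gamma}\,\Delta\le\frac\Delta2.\qquad∎$$

### A.3 Proof of Lemma 3.4: bounding the disagreement of the ensemble

We show that, at each level, (a) fails with probability at most $3\delta_1$ and (b) with probability at most $2\delta_1$.

**Part (a).** Condition on everything before level $j$. Let $\mathcal C=\{A_f\cap S_j:f\in\mathcal F\}$, and let $\mathcal U$ be the family of all unions of sets in $\mathcal C$. Definition 2.2 with $f_0=g$ has two standard consequences.

- Every set in $\mathcal U$ is a union of at most $\mathfrak s$ sets from any subfamily of $\mathcal C$ that generates it. Indeed, each set in a minimal cover has a private point, and these points form a star.
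- The VC dimension of $\mathcal U$ is at most $\mathfrak s$. Indeed, each point of a shattered set is isolated by a union, and hence by a single set in $\mathcal C$.

By the first fact, $V_w=\bigcup\{B\in\mathcal C:|B|\le w\}$ has at most $\mathfrak sw$ points. By the second fact and Sauer's lemma, $\mathcal U$ has at most $(\mathfrak sw+1)^{\mathfrak s}$ traces on $V_w$. This also bounds the number of sets of size $w$ in $\mathcal C$.

Draw all the signs $\xi_{t,i}$ in advance. Let $B_t=A_{g_t}\cap S_j$, with $B_t=\emptyset$ after termination. Every $t$ satisfies
$$\xi_t\Big(B_t\setminus\bigcup_{t'<t}B_{t'}\Big)\ge\eta|B_t|.\tag{9}$$

*Localization.* Put $b=\lceil Q^4\rceil$, $V=V_b$ and $T=L(\mathfrak sb+1)$. Both $|V|+1$ and $T$ are at most $Q^5$. For $w>b$ we have $w/\log w\ge Q^2\ge16\mathfrak s/\eta^2$, so $\mathfrak s\log(\mathfrak sw+1)\le\eta^2w/4$. Conditionally on the earlier members, (9) and Hoeffding's inequality give
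$$\Pr(|B_t|>b)\le\sum_{w>b}(\mathfrak sw+1)^{\mathfrak s}e^{-\eta^2w/2}\le\frac4{\eta^2}e^{-\eta^2b/4}\le Q^2e^{-Q^2}.$$
As $Q\ge4$, we have $Q^7e^{-Q^2}\le1/Q\le\delta_1$. So, with probability at least $1-\delta_1$, all of $B_1,\dots,B_T$ lie in $V$.

On this event, at most $\mathfrak sb$ of the first $T$ members dissent. One of the $\mathfrak sb+1$ consecutive blocks of length $L$ therefore has no dissent, and Algorithm 2 stops by time $T$.

For $i\in V$, let $M_i=\{t\le T:i\in B_t\}$, and let $t(i)=\min M_i$ when $M_i\ne\emptyset$. On the same event, summing (9) gives
$$\eta\sum_{i\in I_j}|M_i|\le\sum_{i\in I_j}\xi_{t(i),i}.\tag{10}$$

*Encoding by sub-ensembles.* Let $H=\lceil\log_2T\rceil$. For each $h=0,\dots,H$, draw $u_h=2^h\lceil52\log Q\rceil$ random subsets of $[T]$, called *tests*. Each test at scale $h$ contains each index independently with probability $2^{-h-1}$. The tests are used only in the analysis and are independent of the algorithm. The *outcome* of a test $\mathcal T$ is $V\cap\bigcup_{t\in\mathcal T}B_t$, which is a trace of $\mathcal U$ on $V$.

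For $i\in V$, let $M_i^h$ be the set of indices $t\in[T]$ that belong to no scale-$h$ test whose outcome misses $i$. We always have $M_i^h\supseteq M_i$.

If $|M_i|\le2^h$ and $t\notin M_i$, a test contains $t$ and avoids $M_i$ with probability at least $2^{-h-2}$. Thus $\Pr(t\in M_i^h)\le Q^{-13}$. There are at most $Q^{12}$ triples $(h,i,t)$. Hence, with probability at least $1-\delta_1$, we have $M_i^h=M_i$ whenever $|M_i|\le2^h$. On this event,
$$E_h:=\{(\min M_i^h,\,i):\ i\in V,\ 1\le|M_i^h|\le2^h\}=\{(t(i),i):\ i\in V,\ 1\le|M_i|\le2^h\}.$$

Set $F_h=E_h\setminus E_{h-1}$, with $E_{-1}=\emptyset$. By its definition, $F_h$ is a function of the tests and of at most $2u_h$ outcomes, each of which has at most $Q^{5\mathfrak s}$ possible values. Given the tests, $F_h$ therefore belongs to a list of at most $Q^{10\mathfrak su_h}$ subsets of $[T]\times V$. This list does not depend on the signs.

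Apply Hoeffding's inequality with a union bound over all the lists. With probability at least $1-\delta_1$, for all $h$,
$$\sum_{(t,i)\in F_h}\xi_{t,i}\le\sqrt{2|F_h|\Big(10\mathfrak su_h\log Q+\log\frac{H+1}{\delta_1}\Big)}\le\sqrt{\Gamma\,2^h|F_h|},\qquad\Gamma=C\mathfrak s\log^2Q.\tag{11}$$

*Conclusion.* Suppose all three events hold, and let $\Sigma=\sum_h2^h|F_h|$. The sets $F_h$ partition $\{(t(i),i):i\in I_j\}$, and each pair in $F_h$ has $|M_i|\ge2^{h-1}$. By (10), (11) and the Cauchy–Schwarz inequality,
$$\frac{\eta\Sigma}2\le\sum_{h=0}^H\sqrt{\Gamma\,2^h|F_h|}\le\sqrt{\Gamma(H+1)\Sigma}.$$
Therefore $|I_j|\le\Sigma\le4\Gamma(H+1)/\eta^2\le C\mathfrak s\,\eta^{-2}\log^3Q$.

**Part (b).** There are at most $L(n+1)$ members and at most $(n+1)^d$ distinct sets $A_f$. Apply Hoeffding's inequality to each member, conditionally on its predecessors. With probability at least $1-\delta_1$, the signed sum in line 2 of Algorithm 2 is at most $\sqrt{2\beta|A_f\cap S_j|}$ for all members and all $f$. A dissenting member $f$ then satisfies
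$$\eta2^{-j}|A_f|\le\sqrt{2\beta|A_f\cap S_j|}-\eta|A_f\cap S_j|\le\frac\beta{2\eta}.$$
Under (3), this implies $\rho(f,g)\le r_j:=2^j\beta/(\eta^2n)+2\Delta$. Consequently
$$I_j\subseteq\{i\in[n]:\ X_i\in\mathrm{DIS}(g,r_j)\ \text{ and }\ \zeta_{l,i}=1\text{ for all }l<j\}.$$
The anchor is fixed before the pool is drawn, so the size of the set on the right is binomial. Since $r_j\ge2\Delta\ge\varepsilon/p$, its mean is at most
$$n2^{-j}\theta r_j\le\theta(\beta\eta^{-2}+2m).$$
By Bernstein's inequality, with probability at least $1-\delta_1$ its size is at most twice this bound plus $3\log(1/\delta_1)$. Since $\log(1/\delta_1)\le\beta$ and $\theta\ge1$, part (b) follows. ∎

### A.4 Technical Results

**Lemma A.1 (Relative deviations; Li, Long and Srinivasan, 2001).** *Let $\mathcal D$ be a class of sets with VC dimension at most $v$, and let $\alpha,\nu,\delta\in(0,1/2]$. Suppose $n\ge C\alpha^{-2}\nu^{-1}\big(v\log(1/\nu)+\log(1/\delta)\big)$. Then, with probability at least $1-\delta$, the empirical measure of $n$ i.i.d. points satisfies*
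$$|\widehat{\mathbb P}(D)-\mathbb P(D)|\le\alpha\big(\widehat{\mathbb P}(D)+\mathbb P(D)+\nu\big)\qquad\forall D\in\mathcal D.$$

**Lemma A.2 (Convex concentration; Talagrand, 1995).** *Let $\xi$ be uniform on $\{\pm1\}^u$ and let $\mathcal K\subseteq\mathbb R^u$ be convex. For every $t>0$,*
$$\Pr(\xi\in\mathcal K)\cdot\Pr\big(\mathrm{dist}_2(\xi,\mathcal K)>t\big)\le e^{-t^2/16}.$$
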